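# Identifying a Causal Effect under Spatial and Non-spatial Confounding without Proxies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Yang and Reich (2025) study the effect of redlining on air pollution in a model with two unmeasured confounders, a spline surface and a $q$-dimensional non-spatial factor. Their identification theorem requires at least $2q+1$ proxies for the factor. We show that a binary treatment requires no proxies, whatever the value of $q$. It suffices that the treatment is spatially dependent, that the outcome error has a characteristic function without zeros, and that the known spline matrix satisfies a rank condition. The assignment mechanism is otherwise unrestricted, and the effect may differ between regions. With $N$ regions and $L$ basis functions, $N\ge 2L+1$ is enough for every basis. For a basis in general position $N\ge L+3$ is enough, and so is $N\ge L+2$ if the spline coefficients have a positive density. Counterexamples show that identification can fail at $N=2L$ and at $N=L+1$, respectively, and that neither of the other two conditions can be dropped.

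## 1 Introduction

### 1.1 A latent factor model for redlining

The lending grades given to American neighborhoods in the 1930s are associated with pollution levels today. A causal reading is difficult because little was recorded about these neighborhoods before they were graded. Zhou, Yang and Reich (2025), hereafter ZYR, represent the missing information by a smooth spatial surface and a $q$-dimensional socio-economic factor. Census variables serve as proxies for the factor.

Their Theorem 1 identifies the treatment effect when the proxy loadings satisfy the row-deletion condition of Anderson and Rubin (1956). This requires $p\ge 2q+1$ proxies with uncorrelated errors, so three proxies allow only one factor. The proxies also come from the 1940 Census, after the policy began. It is therefore useful to know whether the effect is identified without them.

### 1.2 Earlier work on unmeasured confounding

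One line of work reduces the demands on proxies. Two suitable groups of proxies suffice (Kuroki and Pearl, 2014; Miao et al., 2018), and Faruque et al. (2026) extend this approach to spatiotemporal data. A single proxy can suffice in linear non-Gaussian models (Kivva et al., 2023), or under conditions on its error mechanism (Vollmer et al., 2026). All of these results need some measurement of the confounder.

A second line uses spatial structure. Gilbert et al. (2021) let location stand in for the confounder, and Khot et al. (2025) reconstruct the confounder from neighboring treatments. Neither device captures a confounder that is independent across regions. The closest proxy-free results are those of Schnell and Papadogeorgou (2020), Guan et al. (2023) and Tang et al. (2026). Tang et al. obtain identification from finitely many locations, as we do. They assume a jointly Gaussian exposure and confounder with a parametric covariance, which excludes a binary treatment.

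A third line dispenses with excluded instruments by using heteroskedasticity (Lewbel, 2012) or a nonlinear propensity score (Gao and Wang, 2023; Pan et al., 2024). There the variable that shifts treatment is observed. Here it is latent, and the propensity score may be linear in it.

Our tools have classical sources. We use deconvolution from repeated measurements, as in Kotlarski (1967) and Hu and Schennach (2008). Arellano and Bonhomme (2012) apply deconvolution to random coefficients with a known design and exogenous regressors. We also use the differencing argument behind the Darmois–Skitovich theorem (Kagan et al., 1973) and the periodicity of characteristic functions of lattice variables.

### 1.3 Contributions and outline

We replace the rank condition on unknown proxy loadings by a rank condition on the known spline matrix. The number of proxies falls from $2q+1$ to zero, and $q$ need not be known. We also drop the threshold model for treatment, the independence of the spline coefficients and the constancy of the effect. The main technical step is Lemma 2, which relates the latent surfaces of two observationally equivalent models even when the basis is nearly saturated.

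Sections 2 and 3 set out the data and the model. Section 4 states and proves the theorem, and Section 5 explains how to check its rank condition. Section 6 gives the counterexamples, Section 7 returns to redlining, and Section 8 lists what remains open. The longer derivations are in the appendices.

## 2 Data structure

Cities are independent in ZYR, so we work with one city and omit its index. The city has $N$ regions. In region $j$ we observe $O_j=(Y_j,A_j)$, a real outcome and a binary treatment. We write $O_{-j}$ for the data from all other regions.

The geography determines a known $N\times L$ matrix $B$. Its $j$th row $b_j^\top$ contains the averages of $L$ spline functions over region $j$. ZYR take $L=\lfloor rN\rfloor$ and consider spline ratios $r$ up to 80%.

## 3 Statistical model

We assume

$$Y_j=\alpha_y+\theta_jA_j+\alpha_{yu}^\top U_j+\alpha_{yz}Z_j+\epsilon_{y,j},\tag{1}$$

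$$A_j=g_j(U_j,Z_j,\epsilon_{a,j})\in\{0,1\},\tag{2}$$

$$Z_j=b_j^\top\lambda .\tag{3}$$

Here $U_j\in\mathbb R^q$ is the non-spatial confounder, $Z_j$ is the spatial confounder, and $\lambda\in\mathbb R^L$ is random. The measurable functions $g_j$, the dimension $q$ and all distributions are unknown. The *outcome error* is

$$V_j=\alpha_y+\alpha_{yu}^\top U_j+\epsilon_{y,j},$$

and $\phi_j$ is its characteristic function. The latent propensity score is $\rho_j(z)=\Pr(A_j=1\mid Z_j=z)$.

The binary model of ZYR is a special case. It has $\theta_j\equiv\theta$, the same laws of $U_j$ and the errors in every region, independent and identically distributed coordinates of $\lambda$, finite variances, and

$$A_j=I(\alpha_a+\alpha_{au}^\top U_j+\alpha_{az}Z_j+\epsilon_{a,j}>0).\tag{4}$$

It also includes proxies $W_j=\alpha_w+\alpha_{wu}U_j+\epsilon_{w,j}$. The proxy errors have a diagonal covariance matrix and are independent of the other latent variables.

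## 4 Theoretical properties

### 4.1 Assumptions and main result

The first four assumptions are those of ZYR, adapted to the larger model. The first two make $\theta_j$ the causal effect in region $j$.

**Assumption 1 (SUTVA).** There is no interference and there are no hidden versions of treatment.

**Assumption 2 (Latent Ignorability).** Given $(U_k,Z_k)$, the treatment $A_k$ is independent of each potential outcome $Y_k(a)$.

**Assumption 3 (Latent Positivity).** $0<\Pr(A_k=1\mid U_k,Z_k)<1$ almost surely, for every $k$.

**Assumption 4 (Structural Causal Model).** Equations (1)–(3) hold. The vector $\lambda$, the vectors $U_k$ and the errors are mutually independent, and $\lambda$ and the $V_k$ have finite means.

Three further assumptions take the place of the proxy condition.

**Assumption 5 (Deconvolution).** No $\phi_k$ has a real zero.

**Assumption 6 (Spatial Relevance at $j$).** $A_j$ is not independent of $O_{-j}$.

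Assumption 5 holds for every infinitely divisible outcome error, including Gaussian, Laplace and gamma errors. Assumption 6 concerns observed variables only.

Call a set $J$ of at least two regions *redundant* if deleting any two of the rows $\{b_k:k\in J\}$ leaves their rank unchanged.

**Assumption 7 (Spline Design at $j$).** At least one of the following holds.

- (a) $b_j$ lies in the span of each of two disjoint sets of other rows.
- (b) $b_j$ lies in the span of the rows of a redundant set that does not contain $j$.
- (c) $j$ belongs to a redundant set, and $\lambda$ has a density that is positive on $\mathbb R^L$.

We call $\theta_j$ *identifiable* if it has the same value in every model that has the same $B$, satisfies Assumptions 1–5, and gives the same law of $(O_1,\dots,O_N)$. A competing model may have a different $q$, and its coefficients need not have a density.

**Theorem 1.** *Under Assumptions 1–7, the causal effect $\theta_j$ is identifiable from outcomes and treatments alone.*

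The next two propositions, proved in Appendix B, give simple conditions for Assumptions 6 and 7. We say that $B$ is in *general position* if any $L$ of its rows are linearly independent.

**Proposition 1.**

1. *If $N\ge2L+1$, some region satisfies Assumption 7(a), whatever the matrix $B$.*
2. *If $B$ is in general position and $N\ge L+3$, every region satisfies Assumption 7(b).*
3. *If $B$ is in general position, $N\ge L+2$ and $\lambda$ has a positive density, every region satisfies Assumption 7(c).*

**Proposition 2.** *In the binary model of ZYR, suppose that $\alpha_{az}\ne0$, the coordinates of $\lambda$ are non-degenerate, and $\epsilon_{a,j}$ has a strictly increasing distribution function. Suppose that $B$ has nonnegative entries and no zero row. Then Assumption 6 holds at every region that satisfies Assumption 7.*

When the effect is constant, one qualifying region in one city identifies it.

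### 4.2 Proof of Theorem 1

Consider two models with the same observed law, and mark the second with tildes. Their expectations $E$ and $\tilde E$ agree on functions of the data. We use two facts throughout.

- Given $\lambda$, the $O_k$ are independent, and the law of $O_k$ depends only on $Z_k$. The same holds in the second model.
- If $\Psi$ is integrable and $E(\Psi e^{it^\top T})=0$ for all $t$, then $E(\Psi\mid T)=0$. This is the uniqueness theorem for Fourier transforms of finite measures.

By rescaling $\lambda$ and $\tilde\lambda$, we may take $\alpha_{yz},\tilde\alpha_{yz}\in\{0,1\}$. Define functions of the data by

$$f_k(s)=\frac{\exp\{is(Y_k-\theta_kA_k)\}}{\phi_k(s)},\qquad \dot f_k(s)=-i\,\frac{d}{ds}f_k(s),$$

and define $\tilde f_k$ in the same way from $\tilde\theta_k$ and $\tilde\phi_k$. For fixed $s$, $f_k(s)$ is bounded and $\dot f_k(s)$ is integrable. Since $Y_k-\theta_kA_k=\alpha_{yz}Z_k+V_k$,

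$$E\{f_k(s)\mid\lambda\}=e^{is\alpha_{yz}Z_k},\qquad E\{\dot f_k(s)\mid\lambda\}=\alpha_{yz}Z_k\,e^{is\alpha_{yz}Z_k}.\tag{5}$$

The analogous identities hold in the second model. For a vector $t$ indexed by a set $J$ of regions, write $f(t)=\prod_{k\in J}f_k(t_k)$ and $\tilde f(t)=\prod_{k\in J}\tilde f_k(t_k)$.

Let $\delta_k=\theta_k-\tilde\theta_k$. Put $\omega_k=2\pi/|\delta_k|$ if $\delta_k\ne0$, and $\omega_k=1$ otherwise. Because $A_k$ is binary, $e^{is\delta_kA_k}=1$ for $s\in\omega_k\mathbb Z$. With $\kappa_k=\phi_k/\tilde\phi_k$, this gives

$$\tilde f_k(s)=\kappa_k(s)f_k(s)\qquad(s\in\omega_k\mathbb Z).\tag{6}$$

When $\tilde\alpha_{yz}=1$, define

$$\zeta_k(z)=\tilde E\{\dot f_k(0)\mid\tilde Z_k=z\}=z-\delta_k\tilde\rho_k(z)+\text{constant}.\tag{7}$$

Suppose that $\delta_j\ne0$. We show that $A_j$ is then independent of $O_{-j}$, contrary to Assumption 6. The first lemma reduces this to one identity between the two models.

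**Lemma 1.** *Let $\delta_j\neq0$ and $\tilde\alpha_{yz}=1$, and let $b_j=\sum_{k\in J}w_kb_k$ with $j\notin J$. Suppose that an integrable function $\eta$ of $\tilde\lambda$ satisfies*

$$\alpha_{yz}\,E\{Z_jf_j(s)\tilde f(uw)\}=\tilde E\{\eta\, f_j(s)\,e^{iu\tilde Z_j}\}\qquad\text{for all }s,u\in\mathbb R.\tag{8}$$

*Then $A_j$ is independent of $O_{-j}$.*

*Proof.* Let $M(s,z)=\tilde E\{f_j(s)\mid\tilde Z_j=z\}$, computed by substituting $z$ into the structural equations. This function is continuously differentiable in $s$, and $M(0,z)=1$.

By (5), the left side of (8) is $E\{\dot f_j(s)\tilde f(uw)\}$. This is the expectation of a function of the data, so we may evaluate it in the second model. There it equals $\tilde E\{-i\,\partial_sM(s,\tilde Z_j)e^{iu\tilde Z_j}\}$.

The right side of (8) is $\tilde E\{\bar\eta(\tilde Z_j)M(s,\tilde Z_j)e^{iu\tilde Z_j}\}$, where $\bar\eta(z)=\tilde E(\eta\mid\tilde Z_j=z)$. Fourier uniqueness gives

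$$-i\,\partial_sM(s,z)=\bar\eta(z)M(s,z).$$

For almost every $z$ under the law of $\tilde Z_j$, this holds at all rational $s$, and hence at all $s$. Setting $s=0$ shows that $\bar\eta=\zeta_j$. Therefore $M(s,z)=e^{is\zeta_j(z)}$.

On the other hand, (6) gives $M(\omega_j,z)=e^{i\omega_jz}/\kappa_j(\omega_j)$. Comparing the two expressions and using (7), we find that $\exp\{2\pi i\tilde\rho_j(\tilde Z_j)\}$ is almost surely constant. Since $0<\tilde\rho_j<1$, so is $\tilde\rho_j(\tilde Z_j)$. Hence $A_j$ is independent of $\tilde\lambda$, and therefore of $O_{-j}$. ∎

The second lemma, proved in Appendix A, supplies (8) for nearly saturated bases. In its statement, $\tilde Z$ denotes $(\tilde Z_k)_{k\in J}$.

**Lemma 2.** *Let $\alpha_{yz}=\tilde\alpha_{yz}=1$, let $J$ be redundant, and let $F$ be a bounded function of the data outside $J$. For all $k\in J$ and $t\in\mathbb R^J$,*

$$E\{Z_k\,F\,\tilde f(t)\}=\tilde E\{\zeta_k(\tilde Z_k)\,F\,e^{it^\top\tilde Z}\}.\tag{9}$$

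We now complete the proof of the theorem. Each part of Assumption 7 places $b_j$ in the span of the other rows. Assumption 6 implies $b_j\neq0$.

*A spatial coefficient vanishes.* If $\alpha_{yz}=\tilde\alpha_{yz}=0$, then $Y_j-\theta_jA_j$ and $Y_j-\tilde\theta_jA_j$ are each independent of $O_{-j}$. Subtracting their conditional means shows that $E(A_j\mid O_{-j})$ is constant, which for a binary variable is independence. If exactly one coefficient vanishes, label the models so that $\alpha_{yz}=0$. Then (8) holds with $\eta=0$.

In the remaining cases $\alpha_{yz}=\tilde\alpha_{yz}=1$.

*Case (a).* Write $b_j=\sum_{k\in I}v_kb_k=\sum_{k\in J}w_kb_k$, where $I$, $J$ and $\{j\}$ are disjoint. By (5), we may replace $Z_j$ on the left of (8) by $\sum_{k\in I}v_k\dot f_k(0)$. Evaluating the result in the second model gives (8) with $\eta=\sum_{k\in I}v_k\zeta_k(\tilde Z_k)$.

*Case (b).* Write $b_j=\sum_{k\in J}w_kb_k$, where $J$ is redundant and $j\notin J$. Apply (9) with $F=f_j(s)$ and $t=uw$, multiply by $w_k$, and sum over $k$. This gives (8) with $\eta=\sum_{k\in J}w_k\zeta_k(\tilde Z_k)$.

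*Case (c).* Let $J\ni j$ be redundant. If some $b_k$ with $k\in J\setminus\{j\}$ is a nonzero multiple of $b_j$, then case (a) applies with the sets $\{k\}$ and $J\setminus\{j,k\}$. Otherwise, for each $k\in J\setminus\{j\}$ choose $x_k$ with $b_k^\top x_k=0$ and $b_j^\top x_k=1$.

Take $c$ with $\sum_{k\in J}c_kb_k=0$ and $c_j=1$. Apply Lemma 2 with $F=1$ and the models exchanged, so that (7) becomes $z+\delta_k\rho_k(z)+\text{constant}$. Multiply by $c_k$ and sum. The left side vanishes, so Fourier uniqueness gives

$$\sum_{k\in J}c_k\delta_k\,\rho_k(b_k^\top\lambda)=\text{constant}$$

almost surely. Since the density is positive, this holds for Lebesgue-almost every $\lambda$.

Fix $h\in\mathbb R$ and let $\Delta_h$ be the difference operator with step $h$. Taking differences in $\lambda$ with the steps $hx_k$ removes every term except the $j$th, so $\Delta_h^{|J|-1}\rho_j=0$ almost everywhere. For almost every $z$, the sequence $\rho_j(z+nh)$, $n\in\mathbb Z$, is then a bounded polynomial in $n$, and so is constant. Thus $\rho_j(\cdot+h)=\rho_j$ almost everywhere for every $h$. By Fubini's theorem, $\rho_j$ is almost everywhere constant. As $Z_j$ has a density, $A_j$ is independent of $\lambda$, and hence of $O_{-j}$.

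Every case contradicts Assumption 6. Therefore $\delta_j=0$. ∎

### 4.3 When proxies are still needed

Theorem 1 does not cover continuous treatments, or models in which one of Assumptions 5–7 fails. For these, the known two-group argument of Kuroki and Pearl (2014) and Miao et al. (2018) applies once the splines are differenced out. The following statement, proved in Appendix B, covers every case of ZYR's theorem with $r<1$.

**Proposition 3.** *Consider the model of ZYR with a given $q$, latent positivity, and a binary or continuous treatment of finite variance. Suppose that $\operatorname{rank}B<N$, that $\operatorname{Var}(U_j)$ is nonsingular, and that $\alpha_{wu}$ has two disjoint nonsingular $q\times q$ blocks of rows. Then, within that model, the joint law of outcomes, treatments and proxies determines $\theta$.*

## 5 Computational details

Redundancy can be checked before any outcome is seen. For a set $J$, let

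$$K=\Big\{c\in\mathbb R^J:\sum_{k\in J}c_kb_k=0\Big\}.$$

Then $J$ is redundant exactly when

$$\text{for all distinct }k,l\in J\text{ there is }c\in K\text{ with }c_k=1,\ c_l=0.\tag{10}$$

Let $\Pi$ be the orthogonal projection onto $K$, which is the residual matrix of the spline regression on $J$. It is the Gram matrix of the coordinate functionals on $K$. Condition (10) says that these functionals are pairwise linearly independent, so it is equivalent to $\Pi_{kk}\Pi_{ll}>\Pi_{kl}^2$ for all $k\ne l$.

A constant effect sometimes has a closed form. If $B^\top c=0$ and $c_k=0$, then $c^\top(Y-\theta A)=c^\top V$ is independent of $A_k$. Hence

$$\operatorname{Cov}(c^\top Y,A_k)=\theta\operatorname{Cov}(c^\top A,A_k).\tag{11}$$

This determines $\theta$, without Assumption 5, whenever the covariance on the right is nonzero. That requirement is a latent analogue of the nonlinear relevance condition of Gao and Wang (2023). It fails when the regions share an affine propensity score, a case that Theorem 1 still covers.

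## 6 Sharpness of the assumptions

**Theorem 2.** *In each of the following settings there are two models with the same observed law and with constant effects $0$ and $-1$.*

1. *$B$ is arbitrary, and Assumptions 1–5 hold.*
2. *Some vector $B\lambda_0$ has exactly two nonzero entries, Assumptions 1–5 hold, and Assumption 6 holds at those two regions.*
3. *$B$ is arbitrary, Assumptions 1–4 hold, and Assumption 6 holds at every region whose row is nonzero and lies in the span of the others.*

Parts 1 and 3 show that Assumptions 6 and 5 cannot be dropped.

Part 2 applies to every $B$ in general position with $N=L+1$. The column space is then a hyperplane whose normal has no zero entry, so it contains a vector supported on any given pair of regions.

Part 2 also applies when $N=2L$ and each basis function is the indicator of its own pair of regions. Independent copies of the construction then satisfy Assumption 6 everywhere. Thus $2L+1$ is the exact threshold over arbitrary bases.

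*Proof.* We specify each model through the conditional density of $(Y_k,A_k)$ given $Z_k$. Suppose that this density is strictly positive and makes $Y_k-\theta A_k-\alpha_{yz}Z_k$ independent of $Z_k$. It then has the form (1)–(2) with latent positivity. To see this, take $U_k$ to be that residual, $\epsilon_{y,k}=0$, and $A_k=I\{\epsilon_{a,k}<\Pr(A_k=1\mid U_k,Z_k)\}$ with $\epsilon_{a,k}$ uniform. Independent Gaussian noise can be added to the outcomes of both models if a non-degenerate $\epsilon_{y,k}$ is wanted.

*Part 1.* For a function $H(y,a)$, call $H(y,0)+H(y,1)$ its $Y$-margin and $H(y,0)+H(y-1,1)$ its $(Y+A)$-margin. Let $\ell$ be the logistic density and let $\tilde\ell(y)=\{2\ell(y)+\ell(y-1)\}/3$. Their characteristic functions are $\pi s/\sinh(\pi s)$ and its product with $(2+e^{is})/3$, and neither vanishes. Define

$$Q_z(y,0)=\tfrac23\ell(y-z),\qquad Q_z(y,1)=\tfrac13\ell(y-z).$$

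The two margins of $Q_z$ are $\ell(y-z)$ and $\tilde\ell(y-z)$. So $Q_z$ is compatible with both effects.

*Part 2.* Label the two regions 1 and 2, let $v=B\lambda_0$, and use $Q_0$ in all other regions. Put $m_1=1$ and choose an integer $m_2>|v_2/v_1|$. Let $\tau_1,\tau_2$ be independent Bernoulli$(1/2)$ variables, let $\sigma_k=2\tau_k-1$, and set

$$\lambda=(m_1\tau_1/v_1+m_2\tau_2/v_2)\,\lambda_0 .$$

The four values of $\lambda$ are distinct, so each of $Z_1$ and $Z_2$ determines $(\sigma_1,\sigma_2)$. Also $Z_k=m_k\tau_k+Z_k^0$, where $Z_k^0$ is independent of $\tau_k$. For $k=1,2$, define

$$C_k=E(\sigma_kQ_{Z_k}),\qquad \psi_k(y)=\tfrac12\sum_{n=0}^{m_k-1}E\,\tilde\ell(y-Z_k^0-n),\qquad D_k(y,a)=(-1)^a\psi_k(y).$$

The $Y$-margin of $D_k$ is zero. The $(Y+A)$-margin of $C_k$ is $\psi_k(y-1)-\psi_k(y)$, so the $(Y+A)$-margin of $D_k+C_k$ is zero.

In the first model, give the two regions the conditional densities

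$$Q_{Z_1}+\varepsilon\sigma_2D_1,\qquad Q_{Z_2}-\varepsilon\sigma_1D_2.$$

In the second model, replace each $D_k$ by $D_k+C_k$. All terms are finite combinations of translates of $\ell$, and such translates have bounded ratios. The densities are therefore strictly positive for small $\varepsilon>0$.

The first model has $Y$-margins $\ell(y-Z_k)$, so its effect is $0$. The second has $(Y+A)$-margins $\tilde\ell(y-Z_k)$, so its effect is $-1$. Since $E(\sigma_1\sigma_2)=0$, the joint density of $(O_1,O_2)$ in the first model is

$$E(Q_{Z_1}\otimes Q_{Z_2})+\varepsilon\,(D_1\otimes C_2-C_1\otimes D_2).$$

This is unchanged when each $D_k$ is replaced by $D_k+C_k$. Finally,

$$\operatorname{Cov}(A_2,Y_1)=-\operatorname{Cov}(A_1,Y_2)=\varepsilon m_1m_2/4\neq0,$$

which gives Assumption 6.

*Part 3.* Let the coordinates of $\lambda$ be independent fair signs. Choose $\varepsilon>0$ so small that $\rho_k=1/2+\varepsilon Z_k$ always lies in $(0,1)$. With independent uniform variables $R_k$ on $(0,1)$ and standard normal variables $\xi_k$, set

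$$A_k=I(R_k<\rho_k),\qquad Y_k=Z_k+R_k+\xi_k.$$

This model has effect $0$. Given $\lambda$, the variable $\tilde R_k=R_k+A_k-\rho_k$ is again uniform on $(0,1)$, and

$$Y_k=\tfrac12-A_k+(1+\varepsilon)Z_k+\tilde R_k+\xi_k.$$

So the same data follow a model with effect $-1$. For $k\ne j$ we have $\operatorname{Cov}(A_j,A_k)=\varepsilon^2b_j^\top b_k$. A nonzero row in the span of the others cannot be orthogonal to all of them, which gives Assumption 6. ∎

## 7 Implications for the redlining study

The base simulation of ZYR has $N=49$ regions per city and $r=40\%$. Thus $L=19$ and $N\ge2L+1$. The confounders and the outcome noise are Gaussian, the link is logistic, and $\alpha_{az}=1$. Averaged B-splines are nonnegative. Provided that the basis covers every region, Propositions 1 and 2 apply, and Theorem 1 identifies the effect with all three proxies discarded. The conclusion would be the same with any number of additional Gaussian non-spatial confounders.

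At $r=60\%$ and $r=80\%$, the same grid has $N-L=20$ and $N-L=10$. Because $\lambda$ is Gaussian, it is enough to find one redundant set by the check in Section 5. We have not run that check on their matrices or reanalyzed their data. Their application also compares four grades, whereas Theorem 1 concerns two treatment levels.

## 8 Discussion

With a binary treatment, the spatial confounder can identify the effect in the presence of an unmeasured non-spatial confounder of any dimension. A proxy-based analysis such as that of ZYR is then overidentified. When (11) is informative, it provides a check on the proxies.

The result has three limitations. First, it relies on the spline form of $Z$ and on the independence of $U_j$ across regions. ZYR assume both, but these assumptions carry more weight once the proxies are removed.

Second, Theorem 1 concerns the population law. Its proof uses characteristic functions at high frequencies and gives no rate of estimation.

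Third, we have not characterized all identifying designs. In general position, the case $N=L+2$ remains open when $\lambda$ lacks a positive density. Our counterexamples also use the freedom of model (1)–(3), so smaller thresholds may hold under (4) with independent coefficients.

## Appendix A: Proof of Lemma 2

All vectors are indexed by $J$, and $K$ is as in Section 5. Thus (10) holds, and $c^\top Z=c^\top\tilde Z=0$ for $c\in K$. Let $G_k(t)=E\{Z_kF\tilde f(t)\}$. These functions are continuous and satisfy

$$\sum_{k\in J}c_kG_k(t)=0\qquad(c\in K,\ t\in\mathbb R^J).\tag{12}$$

**Step 1: $G_k(t+c)=G_k(t)$ whenever $c\in K$ and $c_k=0$.** Put

$$\Psi=F\Big\{\prod_{l\ne k}\tilde f_l(t_l+c_l)-\prod_{l\ne k}\tilde f_l(t_l)\Big\}.$$

Since $\sum_{l\neq k}c_l\tilde Z_l=0$, we have $\tilde E(\Psi\mid\tilde\lambda)=0$. As $\Psi$ does not involve $O_k$,

$$0=\tilde E\{f_k(s)\Psi\}=E\{f_k(s)\Psi\}=E(e^{isZ_k}\Psi)\qquad\text{for all }s.$$

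Hence $E(\Psi\mid Z_k)=0$. It follows that

$$G_k(t+c)-G_k(t)=E\big[Z_k\,E\{\tilde f_k(t_k)\mid Z_k\}\,\Psi\big]=0.$$

**Step 2: $G_k$ is polynomial along $K$.** Fix $t$. By Step 1 there are continuous functions $\gamma_l$ on $\mathbb R$ with $G_l(t+c)=\gamma_l(c_l)$ for all $c\in K$. Fix $k$, and choose $c'\in K$ with $c'_k=1$. By (12),

$$\sum_lc'_l\gamma_l(c_l)=0\qquad(c\in K).$$

For each $l\ne k$, take $c^{(l)}\in K$ with $k$th entry 1 and $l$th entry 0. Differencing in $c$ with step $hc^{(l)}$ removes the $l$th term. Doing this for every $l\neq k$ leaves $\Delta_h^{d+1}\gamma_k=0$ for all $h$, where $d=|J|-2$. By Fréchet's theorem, a continuous function with this property is a polynomial of degree at most $d$.

**Step 3: the coefficients can be expressed in the second model.** For $s\in\omega_k\mathbb Z$, define

$$a_k(s,z)=\kappa_k(s)\,e^{-isz}\,\tilde E\{\dot f_k(s)\mid\tilde Z_k=z\}.$$

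If $t_k\in\omega_k\mathbb Z$, then (5) and (6) allow us to replace $Z_k\tilde f_k(t_k)$ in $G_k(t)$ by $\kappa_k(t_k)\dot f_k(t_k)$. The result is the expectation of a function of the data. Evaluating it in the second model gives

$$G_k(t)=\tilde E\{a_k(t_k,\tilde Z_k)Fe^{it^\top\tilde Z}\}\qquad(t_k\in\omega_k\mathbb Z).\tag{13}$$

Let $P_k(u,z)=\sum_{m=0}^d\beta_{km}(z)u^m$ interpolate $a_k(\cdot,z)$ at the nodes $0,\omega_k,\dots,d\omega_k$. The variables $\beta_{km}(\tilde Z_k)$ are integrable and do not depend on $F$. Moreover $\beta_{k0}=\zeta_k$.

Now take any $t$, and any $c\in K$ with $c_k=1$. Both

$$G_k\{t+(u-t_k)c\}\qquad\text{and}\qquad\tilde E\{P_k(u,\tilde Z_k)Fe^{it^\top\tilde Z}\}$$

are polynomials in $u$ of degree at most $d$. They agree at the $d+1$ nodes, by (13) and because $c^\top\tilde Z=0$. So they agree at $u=t_k$, and

$$G_k(t)=\tilde E\{P_k(t_k,\tilde Z_k)Fe^{it^\top\tilde Z}\}\qquad\text{for all }t.\tag{14}$$

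To obtain (9), it remains to show that $\beta_{km}(\tilde Z_k)=0$ almost surely for every $m\ge1$. Since these coefficients do not depend on $F$, we take $F=1$ from now on.

**Step 4: a linear relation among the leading coefficients.** Suppose the contrary. Let $m\ge1$ be the largest index for which some $\beta_{km}(\tilde Z_k)$ is not almost surely zero. For $c\in K$, equation (12) gives $\sum_kc_kG_k(t+uc)=0$ for all $t$ and $u$. Substitute (14), extract the coefficient of $u^m$, and apply Fourier uniqueness in $t$. This yields

$$\sum_{k\in J}c_k^{m+1}\beta_{km}(\tilde Z_k)=0\quad\text{almost surely.}\tag{15}$$

**Step 5: the leading coefficients vanish.** Fix $k\ne l$, and take $c\in K$ with $c_k=1$ and $c_l=0$. By Dirichlet's simultaneous approximation theorem, there are integers $\nu\to\infty$ along which every $\nu c_h/\omega_h$, $h\in J$, is within $o(1)$ of an integer. Let $n_h$ be a point of $\omega_h\mathbb Z$ nearest to $\nu c_h$. Then $n-\nu c\to0$, $n_l=0$ and $n_k\to\infty$. In particular, $n^\top Z=(n-\nu c)^\top Z\to0$, and likewise $n^\top\tilde Z\to0$.

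Put $\kappa(n)=\prod_h\kappa_h(n_h)$. By (6), $\tilde f(n)=\kappa(n)f(n)$. Taking expectations gives

$$\tilde Ee^{in^\top\tilde Z}=\kappa(n)\,Ee^{in^\top Z},$$

so $\kappa(n)\to1$.

Fix $s\in\mathbb R$, and let $t$ be the vector $n$ with its $l$th entry replaced by $s$. Compute $G_k(t)$ first from (5) and (6), and then from (14):

$$\kappa(n)\,E\{Z_k\tilde f_l(s)e^{in^\top Z}\}=\tilde E\{P_k(n_k,\tilde Z_k)\,e^{is\tilde Z_l+in^\top\tilde Z}\}.$$

The left side stays bounded as $\nu\to\infty$. Divide by $n_k^m$ and use dominated convergence to obtain $\tilde E\{\beta_{km}(\tilde Z_k)e^{is\tilde Z_l}\}=0$. Since $s$ is arbitrary,

$$\tilde E\{\beta_{km}(\tilde Z_k)\mid\tilde Z_l\}=0\qquad(k\ne l).$$

Finally, fix $l$, use (15) with a vector $c\in K$ that has $c_l=1$, and condition on $\tilde Z_l$. Only the $l$th term remains, so $\beta_{lm}(\tilde Z_l)=0$ almost surely. This holds for every $l$, which contradicts the choice of $m$. ∎

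## Appendix B: Proofs of the propositions

**Proposition 1.** We use the theorem of Edmonds (1965): a finite family of vectors splits into two linearly independent subfamilies if and only if every subfamily $S$ satisfies $|S|\le2\operatorname{rank}S$.

If $N\ge2L+1$, the rows of $B$ violate this inequality. Let $S$ be a minimal set of rows that violates it, and take $j\in S$. Then $S\setminus\{j\}$ splits into two independent sets. Each has at most $\operatorname{rank}S$ elements, and together they have $|S|-1\ge2\operatorname{rank}S$ elements. Both are therefore bases of the span of $S$, which contains $b_j$. This proves part 1.

In general position, any $L+2$ or more rows form a redundant set that spans $\mathbb R^L$. Take all rows except $j$ for part 2, and all rows for part 3. ∎

**Proposition 2.** The common propensity score $\rho$ is strictly monotone. The row $b_j$ is nonzero and lies in the span of the others, so $B_{jl}B_{kl}>0$ for some $k\ne j$ and some column $l$. Decompose

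$$\operatorname{Cov}(A_j,A_k)=E\big[\operatorname{Cov}\{\rho(Z_j),\rho(Z_k)\mid\lambda_l\}\big]+\operatorname{Cov}\big[E\{\rho(Z_j)\mid\lambda_l\},\,E\{\rho(Z_k)\mid\lambda_l\}\big].$$

Two bounded functions of independent variables that are coordinatewise monotone in the same direction have nonnegative covariance (Esary et al., 1967). So the first term is nonnegative. The second is the covariance of two functions of the non-degenerate variable $\lambda_l$, both strictly monotone in the same direction, and is therefore positive. ∎

**Proposition 3.** Choose a unit vector $c$ with $B^\top c=0$. Write $\bar Y=\sum_kc_kY_k$, and use a bar in the same way for the other variables. Let $W^{(1)},W^{(2)}$ be the two proxy blocks, with loadings $\Lambda_1,\Lambda_2$. Put $\Sigma_u=\operatorname{Var}(U_j)$ and $\gamma=\Lambda_1^{-\top}\alpha_{yu}$. Then

$$\bar Y-\gamma^\top\bar W^{(1)}-\theta\bar A=\text{constant}+\bar\epsilon_y-\gamma^\top\bar\epsilon_w^{(1)}$$

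is uncorrelated with $(\bar W^{(2)},\bar A)$. This gives $q+1$ linear equations for $(\gamma,\theta)$ with observable coefficients.

The leading block of the coefficient matrix is $\Lambda_2\Sigma_u\Lambda_1^\top$, which is nonsingular. Its Schur complement is

$$\operatorname{Var}\bar A-\operatorname{Cov}(\bar A,\bar U)\Sigma_u^{-1}\operatorname{Cov}(\bar U,\bar A)\ \ge\ \sum_kc_k^2\,E\operatorname{Var}(A_k\mid U_k,Z_k)>0.$$

The solution is therefore unique. The leading block is observable, so a competing model with the same $q$ also has nonsingular loadings on these two blocks. Its parameters solve the same equations. ∎

## References

Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. *Proceedings of the Third Berkeley Symposium*, 5, 111–150.

Arellano, M. and Bonhomme, S. (2012). Identifying distributional characteristics in random coefficients panel data models. *Review of Economic Studies*, 79, 987–1020.

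Edmonds, J. (1965). Minimum partition of a matroid into independent subsets. *Journal of Research of the National Bureau of Standards*, 69B, 67–72.

Esary, J. D., Proschan, F. and Walkup, D. W. (1967). Association of random variables, with applications. *Annals of Mathematical Statistics*, 38, 1466–1474.

Faruque, O., Ravi, P. R. and Wang, J. (2026). Spatiotemporal proximal causal inference under hidden confounding and interference. arXiv:2608.01352.

Gao, W. Y. and Wang, R. (2023). IV regressions without exclusion restrictions. arXiv:2304.00626.

Gilbert, B., Datta, A., Casey, J. A. and Ogburn, E. L. (2021). A causal inference framework for spatial confounding. arXiv:2112.14946.

Guan, Y., Page, G. L., Reich, B. J., Ventrucci, M. and Yang, S. (2023). Spectral adjustment for spatial confounding. *Biometrika*, 110, 699–719.

Hu, Y. and Schennach, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica*, 76, 195–216.

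Kagan, A. M., Linnik, Y. V. and Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics*. Wiley.

Khot, A., Oprescu, M., Schröder, M., Kagawa, A. and Luo, X. (2025). Spatial deconfounder: interference-aware deconfounding for spatial causal inference. arXiv:2510.08762.

Kivva, Y., Salehkaleybar, S. and Kiyavash, N. (2023). A cross-moment approach for causal effect estimation. *Advances in Neural Information Processing Systems*, 36.

Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific Journal of Mathematics*, 20, 69–76.

Kuroki, M. and Pearl, J. (2014). Measurement bias and effect restoration in causal inference. *Biometrika*, 101, 423–437.

Lewbel, A. (2012). Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. *Journal of Business and Economic Statistics*, 30, 67–80.

Miao, W., Geng, Z. and Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 105, 987–993.

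Pan, Z., Wang, Z., Zhang, J. and Zhou, Y. (2024). Marginal treatment effects in the absence of instrumental variables. arXiv:2401.17595.

Schnell, P. M. and Papadogeorgou, G. (2020). Mitigating unobserved spatial confounding when estimating the effect of supermarket access on cardiovascular disease deaths. *Annals of Applied Statistics*, 14, 2069–2095.

Tang, T., Li, X. and Li, B. (2026). Identifiability of treatment effects with unobserved spatially varying confounders. arXiv:2602.23291.

Vollmer, S., Pfister, N. and Weichwald, S. (2026). Identifying causal effects using a single proxy variable. arXiv:2604.09135.

Zhou, X., Yang, S. and Reich, B. J. (2025). Estimating the causal effect of redlining on present-day air pollution. arXiv:2501.16958.
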